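# One Power per Popcount: The Optimal Worst-Case Accuracy of Binary Inner-Product Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary layer encodes a unit weight vector and a unit input in $\mathbb R^p$ by $N=\nu p$ bits each, compares the codes by XNOR, and estimates the inner product from popcounts. Angular layers use one popcount and have worst-case error $O(\nu^{-1/2})$. We determine what $m$ non-adaptive popcounts can achieve when the two encoders are arbitrary. For every fixed $m$, all $p\ge3$ and all $\nu\ge2$, the optimal worst-case error with a linear read-out is
$$\Theta_m\big((\log\nu)^{m-1}/\nu^m\big),$$
with constants independent of the dimension. No nonlinear read-out can improve the exponent: every function of the $m$ counts has worst-case error $\Omega_m\big((\nu\log^2\nu)^{-m}\big)$. A popcount therefore returns about $\log_2N$ bits, but contributes only $(1+o(1))\log_2\nu$ bits of precision as $\nu\to\infty$. For large $\nu$ the optimal layer is also unbiased and sub-Gaussian. For mean-square error and linear read-outs, we bound the optimal root-mean-square error within a factor $O_m(\sqrt\nu)$. The constants are large, so the results describe scaling and do not give a better layer at $\nu=1$.

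## 1 Introduction

Binary networks replace an inner product by bitwise XNOR followed by a popcount [18]. They can recover accuracy in two ways: by using longer codes, or by using several popcounts with different scales [13, 24, 25]. The Angular Networks of Ahmed et al. [2] make the first option an explicit parameter. For unit vectors $w,x$ and a Gaussian matrix $\mathcal G\in\mathbb R^{N\times p}$, an angular layer computes
$$\frac1N\big\langle\mathtt{sign}(\mathcal Gw),\mathtt{sign}(\mathcal Gx)\big\rangle\approx\frac2\pi\arcsin(w^\top x).\tag{1}$$
Its uniform error is $O(\nu^{-1/2})$, where $\nu=N/p$ is the expansion ratio [16]. The same rate enters the convergence guarantee for their training method. Their efficiency study compares expansion with additional bit planes and leaves the choice to measurement.

This raises a question about binary arithmetic itself. Given $\nu$ XNORs per coordinate and $m$ popcounts, how accurately can any layer compute an inner product?

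Two simple bounds leave the question wide open. The layer has at most $(N+1)^m$ outputs, so its error is $\Omega_m(N^{-m})$, but this vanishes as the dimension grows. Each vector is stored in $\nu p$ bits, so the error is at least $2^{-O(\nu)}$ [4]. Neither bound excludes exponentially small error in high dimension from just two popcounts and a well-chosen read-out.

We show that each popcount contributes exactly one power of $\nu$. For fixed $m$, uniformly in $p\ge3$ and $\nu\ge2$:

| Read-out of the $m$ counts | Optimal worst-case error |
|---|---|
| Linear | $\Theta_m\big(\nu^{-m}\log^{m-1}\nu\big)$ |
| Arbitrary | between $\Omega_m\big(\nu^{-m}\log^{-2m}\nu\big)$ and $O_m\big(\nu^{-m}\log^{m-1}\nu\big)$ |

The main observation is that the low-order digits of a popcount cannot locate an inner product. Whatever the encoders are, we find one input and a family of weights whose inner products sweep the interval $[1/2,1]$, while all $m$ counts stay fixed modulo a prime of size about $p/\log^2\nu$. Each count then takes only about $\nu\log^2\nu$ values. A separate Fourier argument gives the exact logarithmic factor for linear read-outs, and a truncated multiplier attains it. Earlier work is discussed in Appendix A.

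**Notations.** We write $[n]=\{1,\dots,n\}$, $\mu$ for the uniform probability measure on $\mathbb S^{p-1}$, and $\|y\|_{\mathbb T}$ for the distance from $y$ to the nearest integer. Logarithms are natural unless marked, and $c,C$ are positive absolute constants. All maps are measurable. We set
$$\Phi_m(\nu)=\frac{(\log\nu)^{m-1}}{\nu^m},$$
and use the standard bound $\sum_{i\le y}\binom ni\le(en/y)^y$ for real $0<y\le n$.

## 2 Core Idea and Theory

**Layer Formulation.** An *$(N,m)$-layer* consists of encoders $a,b:\mathbb S^{p-1}\to\{\pm1\}^N$, disjoint sets $I_1,\dots,I_m\subseteq[N]$, and a read-out $f$. It computes
$$M_t(w,x)=\#\{j\in I_t:a_j(w)=b_j(x)\},\qquad\widehat K(w,x)=f(M_1,\dots,M_m).\tag{2}$$
The layer is *linear* if $f$ is affine. The encoders may be learned, discontinuous or expensive to evaluate. Bits may go unused, so an $(N,m)$-layer is also an $(N',m)$-layer for every $N'\ge N$. In a randomized layer, all these objects may depend on a shared seed.

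**Measuring the Error.** We use
$$\mathcal E(\widehat K)=\sup_{w,x\in\mathbb S^{p-1}}\Big(\mathbb E\,\big|\widehat K(w,x)-w^\top x\big|^{2p}\Big)^{1/(2p)},$$
where the expectation is over the seed. For a deterministic layer, including a random embedding with its seed fixed, this is the worst-case error. If instead the error on every pair exceeds $u$ with probability at most $2e^{-u^2/v^2}$, then $\mathcal E\le2v\sqrt p$. A lower bound on $\mathcal E$ thus limits both uniform and Hoeffding-type guarantees.

**Why Angular Layers Stop at the Monte Carlo Rate.** One might hope to improve (1) by choosing better projections. This cannot change the rate, as long as weights and inputs share an encoder and the gains are nonnegative.

**Proposition 2.1.** *Let $p\ge3$ and $\widehat K(w,x)=\sum_{j=1}^N\gamma_ja_j(w)a_j(x)$, with arbitrary $a_j:\mathbb S^{p-1}\to\{\pm1\}$ and $\gamma_j\ge0$. For independent uniform $w,x$,*
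$$\mathbb E\big(\widehat K(w,x)-w^\top x\big)^2\ge\frac1{p+9N}.$$

### 2.1 Optimal Accuracy with $m$ Popcounts

**An Achievable Rate.** With different encoders on the two sides, much smaller errors are possible.

**Theorem 2.1.** *Let $p,m\ge1$, $\nu\ge2$ and $\nu\ge216\,m^2\log\nu$. Put $\varepsilon=(Cm^2)^m\Phi_m(\nu)$. There is a randomized linear $(N,m)$-layer, defined on the whole unit ball, such that for all $w,x$ in the ball:*

1. *$|\widehat K(w,x)-w^\top x|\le\varepsilon$ for every seed;*
2. *$\mathbb E\,\widehat K(w,x)=w^\top x$;*
3. *$\mathbb P\big(|\widehat K(w,x)-w^\top x|>u\big)\le2\exp(-pu^2/\varepsilon^2)$ for all $u>0$.*

**Arbitrary Read-Outs.** The next result shows that the exponent $m$ cannot be improved by any post-processing of the counts.

**Theorem 2.2.** *Let $p\ge3$, $\nu\ge2$ and $m\ge1$. Every randomized $(N,m)$-layer satisfies*
$$\mathcal E(\widehat K)\ge\big(Cm\,\nu\log^2(m\nu)\big)^{-m}.$$
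*This remains true if the read-out also receives the exact input $x$ and a label $\sigma(w)$ with at most $2^h$ values, where $h\le cp/(m\log^2(m\nu))$.*

The proof uses a polynomial of low degree in the weight bits that tests whether the counts have prescribed residues. Such polynomials span a small space. A deletion argument then gives a set of weights in which we can always change the inner product, at any of a geometric sequence of scales, without changing the residues. Applying these changes from coarse to fine reaches any target.

**Linear Read-Outs.** Practical layers attach scales and offsets to each vector. To include them, let $\sigma=\sigma(w)$ and $\sigma'=\sigma'(x)$ be labels with at most $2^p$ values each. We call a layer *scaled linear* if
$$\widehat K(w,x)=\sum_{t=1}^m\gamma_t(\sigma,\sigma')M_t(w,x)+\phi(w,\sigma')+\psi(x,\sigma)\tag{3}$$
for arbitrary real functions $\gamma_t,\phi,\psi$. For such layers, the logarithmic factor in Theorem 2.1 is necessary.

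**Theorem 2.3.** *Let $p\ge3$, $\nu\ge2$ and $m\ge1$. Every randomized scaled linear $(N,m)$-layer satisfies*
$$\mathcal E(\widehat K)\ge c^m\,\Phi_m(\nu).\tag{4}$$
*Moreover, for independent uniform $w,x$,*
$$\Big(\mathbb E\big(\widehat K(w,x)-w^\top x\big)^2\Big)^{1/2}\ge c^m\,\frac{\log\nu}{\sqrt\nu}\cdot\frac{\Phi_m(\nu)}{\sqrt p}.\tag{5}$$

Here the idea is to find a frequency at which all $m$ gains are nearly integers. At that frequency the popcounts almost disappear from the complex exponential of the error. The error must then reproduce the oscillation of the inner product, which a small low-rank kernel cannot do.

The three theorems give the following law. For the bounded range of $\nu$ not covered by Theorem 2.1, the upper bound comes from $\widehat K=0$.

**Corollary 2.1.** *Uniformly in $p\ge3$:*

1. *For fixed $m$ and all $\nu\ge2$, the infimum of $\mathcal E$ over linear $(N,m)$-layers is $\Theta_m(\Phi_m(\nu))$. Hence, for small $\varepsilon$, the number of XNORs they need for worst-case error $\varepsilon$ is*
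$$N=\Theta_m\Big(p\,\varepsilon^{-1/m}\log^{1-1/m}(1/\varepsilon)\Big).$$
2. *If $\nu\to\infty$ and $m=\nu^{o(1)}$, the infimum of $\mathcal E$ over all $(N,m)$-layers is $\nu^{-(1+o(1))m}$.*

## 3 Practical Anatomy of Popcount Layers

**Implementation of the Optimal Layer.** The layer first writes $w$ and $x$ in $3p$ coordinates of size $O(p^{-1/2})$, without changing their inner product. It multiplies corresponding coordinates by truncated long multiplication. Each popcount collects a band of consecutive binary positions, and a bit product is repeated according to its position within the band. About $\log\nu$ bit products share each position after the first band. This costs one logarithm for each popcount after the first, and Theorem 2.3 shows that no recoding with a linear read-out avoids it.

**Consequence for G-Gradients.** The layer fits the training rule of [2], which combines a discrete forward pass with a smooth backward pass. For $\delta>0$, put $u(w)=w/\sqrt{\|w\|_2^2+\delta^2}$. For unit inputs $x_i$, define
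$$\mathcal L(w)=\frac1n\sum_{i=1}^n\big(y_i-u(w)^\top x_i\big)^2,\qquad g(w)=-\frac2n\sum_{i=1}^n\big(y_i-\widehat K(u(w),x_i)\big)\nabla_w\big(u(w)^\top x_i\big).$$
The Jacobian of $u$ has norm at most $1/\delta$. Theorem 2.1 therefore gives $\sup_w\|g(w)-\nabla\mathcal L(w)\|_2\le2\varepsilon/\delta$ for every data set and every seed. This is $O_m(\delta^{-1}\Phi_m(\nu))$. The corresponding bound for the smoothed arcsine loss in [2, Theorem 2.3] contains a term of order $\delta^{-1}\nu^{-1/2}$.

**Beyond Binary Alphabets.** An integer of absolute value at most $q$ is half a sum of $2q$ signs. A product of two such integers is therefore a quarter of a sum of $4q^2$ sign products. Both lower bounds consequently apply to layers with integer levels in $[-q,q]$, with $\nu$ replaced by $4q^2\nu$. This includes the ternary layers of [2].

**The Angular Kernel.** Applying $\sin(\frac\pi2\,\cdot)$ to an estimate of $\frac2\pi\arcsin(w^\top x)$ gives an estimate of $w^\top x$, and increases the error by a factor of at most $\pi/2$. So Theorem 2.2 also holds for the angular kernel, after adjusting $C$.

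## 4 Discussion

Expansion and accumulators play different roles. For a fixed number of popcounts, the expansion ratio sets the base of the achievable precision, and the number of popcounts sets the exponent. High dimension offers no gain in worst-case error at a given $\nu$, beyond constant or logarithmic factors, even though it greatly increases the number of values that each count can take.

Two gaps remain. Nonlinear read-outs might save logarithmic factors. Also, (5) falls short of the root-mean-square error in Theorem 2.1 by a factor of order $\sqrt\nu/\log\nu$. Further limitations are listed in Appendix F.

# Appendix

## A A Review of Binary Inner-Product Estimation

Random hyperplanes estimate angles through a single Hamming distance [5]. On the whole sphere, $O(p/\varepsilon^2)$ hyperplanes suffice for error $\varepsilon$ [16], and dithered variants preserve Euclidean quantities [7]. G-Net [1] and Angular Networks [2] build layers from sign embeddings. Yi, Caramanis and Price [23] prove lower bounds of order about $\varepsilon^{-2}\log n$ for embedding $n$ points of unrestricted dimension. Our setting differs because the dimension is given and the codes are longer than it. The benefit of using two different encoders was shown for hashing by Neyshabur et al. [14].

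If the decoder may read both codes in full, the problem becomes one of storage. Alon and Klartag [4] and Pagh and Sivertsen [21] treat the worst case, and Ordentlich and Polyanskiy [15] treat mean-square error. The optimal error is then exponentially small in $\nu$. Noise-shaped embeddings [10] also beat the Monte Carlo rate, but they combine the bits of each code before comparing the codes. These results do not restrict the decoder to a few popcounts.

The closest constructions come from computer arithmetic. Deterministic and dithered stochastic computing multiply two scalars with $N$ bit products, one counter and error $O(1/N)$ [11, 22]. Wu [22] obtains unbiasedness and notes a matching counting bound. Combined with Lemma C.1, such a multiplier already gives the rate of Theorem 2.1 for $m=1$. Our construction also builds on truncated multipliers [20] and Kashin representations [12]. Lemma C.1 is the classical link between Kashin decompositions and Grothendieck's inequality; see [19].

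The polynomial in the proof of Theorem 2.2 follows the modular method of Frankl and Wilson [9]. Bounding the rank of an entrywise polynomial, as in Lemma E.2, is also standard [3]. To our knowledge, the dimension-free law in $m$, the multiscale argument that preserves residues, and the use of simultaneous approximation on the gains are new.

## B Proof of Proposition 2.1

View kernels as operators on $L^2(\mu)$, so that the mean-square error is a squared Hilbert–Schmidt norm. The kernel $w^\top x$ is $\Pi/p$, where $\Pi$ is the projection onto the $p$-dimensional space of linear functions. The layer is the operator $T=\sum_j\gamma_j\,a_j\otimes a_j$, of rank at most $N$ and trace $\sum_j\gamma_j$.

Since $|a_j|=1$,
$$\|\Pi a_j\|_2^2\le\kappa_p:=p\,(\mathbb E|x_1|)^2=\frac{p\,\Gamma(p/2)^2}{\pi\,\Gamma((p+1)/2)^2}.$$
We have $\kappa_3=3/4$, $\kappa_4=64/(9\pi^2)<3/4$ and $\kappa_{p+2}/\kappa_p=p(p+2)/(p+1)^2<1$. Hence $\kappa_p\le3/4$ for all $p\ge3$.

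Let $s=\operatorname{tr}(\Pi T\Pi)\ge0$. Then $s\le\frac34\operatorname{tr}T$, so $\operatorname{tr}(\Pi^\perp T\Pi^\perp)\ge s/3$. An operator $A$ of rank $r$ satisfies $\|A\|_{HS}^2\ge(\operatorname{tr}A)^2/r$. Applying this to the two diagonal blocks, and then using Cauchy–Schwarz, gives
$$\|T-\Pi/p\|_{HS}^2\ge\frac{(1-s)^2}p+\frac{s^2}{9N}\ge\frac1{p+9N}.\qquad\square$$

## C Proof of Theorem 2.1

### C.1 Auxiliary Lemmas

We use Kashin's theorem in the following form [17, Chapter 6]. There is an absolute constant $C_K$ such that a uniformly random $2p$-dimensional subspace $V\subset\mathbb R^{3p}$ satisfies, with probability greater than $1/2$,
$$\|v\|_2\le C_K\,p^{-1/2}\|v\|_1\qquad\text{for all }v\in V.\tag{6}$$

**Lemma C.1.** *There are maps $F,G$ from the unit ball of $\mathbb R^p$ to $\mathbb R^{3p}$ such that $F(w)^\top G(x)=w^\top x$ and $\|F(w)\|_\infty,\|G(x)\|_\infty\le C_K/\sqrt p$.*

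*Proof.* Take a uniformly random orthogonal decomposition $\mathbb R^{3p}=V_0\oplus V_1\oplus V_2$ into $p$-dimensional subspaces. With positive probability, both $V_1^\perp$ and $V_2^\perp$ satisfy (6). Fix such a decomposition and an isometry $U:\mathbb R^p\to V_0$.

On $V_1^\perp$, the functional $v\mapsto\langle Uw,v\rangle$ is bounded by $C_Kp^{-1/2}\|v\|_1$. By the Hahn–Banach theorem, it is represented by a vector of $\ell_\infty$ norm at most $C_K/\sqrt p$. Let $F(w)$ be the shortest such vector. Then $F(w)\in Uw+V_1$. Define $G(x)\in Ux+V_2$ in the same way. Orthogonality gives $F(w)^\top G(x)=w^\top x$. $\square$

**Lemma C.2.** *Let $m,L\ge1$ be integers with $2^L\ge2mL$. Scalars $y,z\in[-\frac12,\frac12]$ have randomized codes of at most $12m2^L$ bits with the following property. A fixed affine function of $m$ popcounts is an unbiased estimate of $yz$, and its error is always at most*
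$$e_0=3m\,2^{-L}\big(2mL\,2^{-L}\big)^{m-1}.$$

*Proof.* First let $y,z\ge0$. Call a product $\alpha(y)\beta(z)$ of $\{0,1\}$-valued functions a *term*. Put
$$D=L-\lceil\log_2(mL)\rceil\ge1,\qquad k_0=0,\qquad k_t=L+(t-1)D\quad(t\in[m]),$$
and $k=k_m\le mL$. Counter $t$ will add up terms and will have gain $2^{-k_t}$.

With $\xi_0$ uniform on $[0,1)$, round $y$ to $\tilde y=2^{-k}\lfloor2^ky+\xi_0\rfloor\in[0,\frac12]$. Write the binary expansions $\tilde y=\sum_{i=1}^ky_i2^{-i}$ and $z=\sum_{j\ge1}z_j2^{-j}$. Then
$$\tilde yz=\sum_{i+j\le k}y_iz_j2^{-i-j}+2^{-k}\sum_{i=1}^ky_ir_i,\qquad r_i=\sum_{j>k-i}z_j2^{k-i-j}\in[0,1].\tag{7}$$

*The first sum is computed exactly.* If $k_{t-1}<i+j\le k_t$, place $2^{k_t-i-j}$ copies of the term $y_iz_j$ in counter $t$. That counter receives at most
$$\sum_{n>k_{t-1}}(n-1)2^{k_t-n}=(k_{t-1}+1)\,2^{k_t-k_{t-1}}\le2^L$$
terms. For $t\ge2$, the last inequality uses $k_{t-1}+1\le mL$ and $2^D\le2^L/(mL)$.

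*The second sum is rounded in blocks.* Split $[k]$ into at most $2m$ blocks $J$ of size at most $\lceil L/2\rceil$. With independent $\xi_J$ uniform on $[0,1)$, replace $\sum_{i\in J}y_ir_i$ by
$$\Big\lfloor\sum_{i\in J}y_ir_i+\xi_J\Big\rfloor=\sum_{e\in\{0,1\}^J}\ \sum_{n=1}^{|J|}\mathbf 1\big[(y_i)_{i\in J}=e\big]\cdot\mathbf 1\Big[\sum_{i\in J}e_ir_i+\xi_J\ge n\Big].$$
Each summand on the right is a term, and we place it in counter $m$. There are at most $k2^{\lceil L/2\rceil}\le2m2^L$ of these terms, since $L\le2^{1+\lfloor L/2\rfloor}$.

Altogether we have used at most $3m2^L$ terms and at most $2m+1$ roundings. Each rounding is conditionally unbiased and changes the result by at most $2^{-k}$. Since $2^{-D}\le2mL2^{-L}$, the total error is at most $3m2^{-k}\le e_0$.

For general signs, apply the construction to $|y|$ and $|z|$, and let $\epsilon_y,\epsilon_z\in\{\pm1\}$ be the signs of $y,z$. With $a=2\alpha-1$ and $b=2\beta-1$,
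$$\epsilon_y\epsilon_z\,\alpha\beta=\tfrac14\big\langle\epsilon_y(1,1,a,a),\ \epsilon_z(1,b,1,b)\big\rangle.$$
Each term thus costs four sign products. The sum of the sign products in counter $t$ is $2M_t-|I_t|$, which is affine in the popcount. $\square$

### C.2 Main Proof of Theorem 2.1

Let $L=\lfloor\log_2(\nu/(36m))\rfloor$. The hypothesis gives $1\le L\le\frac32\log\nu$ and
$$2^L>\frac{\nu}{72m}\ge3m\log\nu\ge2mL.$$
So Lemma C.2 applies, with $e_0\le(216m^2)^m\Phi_m(\nu)$.

The vectors $Y=\sqrt p\,F(w)/(2C_K)$ and $Z=\sqrt p\,G(x)/(2C_K)$ have entries in $[-\frac12,\frac12]$, and
$$w^\top x=\frac{4C_K^2}p\sum_{i=1}^{3p}Y_iZ_i.$$
Estimate each product by Lemma C.2, with independent randomness. The gains are the same for all coordinates, so the counters merge into $m$ popcounts. The number of bits is at most $36m2^Lp\le N$.

The error is a sum of $3p$ independent centered variables, each bounded by $4C_K^2e_0/p$. It is therefore at most $12C_K^2e_0$. By Hoeffding's inequality, it exceeds $u$ in absolute value with probability at most $2\exp\big(-pu^2/(96C_K^4e_0^2)\big)$. All three claims hold for any $\varepsilon\ge12C_K^2e_0$. $\square$

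## D Proof of Theorem 2.2

### D.1 Auxiliary Lemmas

For a finite set $\mathcal C$, call two points of $\mathcal C^S$ *$s$-neighbors* if they differ in coordinate $s$ and nowhere else.

**Lemma D.1.** *Let $\mathbb F$ be a field and $\Psi:\mathcal C^S\to\mathbb F^R$, where $|\mathcal C|>RS$. There is a nonempty $\mathcal W\subseteq\mathcal C^S$ such that, for all $z\in\mathcal W$ and $s\in[S]$,*
$$\Psi(z)\in\operatorname{span}\{\Psi(z'):z'\in\mathcal W\text{ is an }s\text{-neighbor of }z\}.$$

*Proof.* Start from $\mathcal W=\mathcal C^S$ and delete violating points one at a time. Consider the sum of $\dim\operatorname{span}\Psi(\mathcal W\cap H)$ over the $S|\mathcal C|^{S-1}$ axis-parallel lines $H$. Each deletion lowers one summand and raises none. The sum starts at no more than $RS|\mathcal C|^{S-1}<|\mathcal C|^S$, so the process stops before $\mathcal W$ is empty. $\square$

Next we place $\mathcal C^S$ on the sphere. Let $d\ge1$ satisfy $Sd<p$. Let $\mathcal C\subseteq\{\pm d^{-1/2}\}^d$ be a maximal set whose distinct elements have inner products in $[-\frac12,\frac12]$. By Hoeffding's inequality, each element excludes at most a fraction $2e^{-d/8}$ of the cube. Hence
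$$|\mathcal C|\ge\tfrac12e^{d/8}.\tag{8}$$
With $\lambda_s=\frac14(\frac34)^{s-1}$, define the unit vectors
$$w(z)=\Big(\sqrt{\lambda_1}\,z_1,\ \dots,\ \sqrt{\lambda_S}\,z_S,\ (3/4)^{S/2},\ 0,\dots,0\Big),\qquad z\in\mathcal C^S.$$
Let $\mathcal T$ be the set of these vectors. It has at most $2^p$ elements and does not depend on the encoders.

**Lemma D.2.** *Fix a deterministic $(N,m)$-layer, a label $\sigma$ with at most $2^h$ values, and a prime $\ell$. Suppose that*
$$|\mathcal C|>S\,2^h\sum_{i\le m(\ell-1)}\binom Ni.\tag{9}$$
*Then there is $x\in\mathcal T$ with the following property. For every $\rho\in[\frac12,1]$, some $w\in\mathcal T$ satisfies*
$$0\le w^\top x-\rho\le\tfrac12(3/4)^S,\qquad\sigma(w)=\sigma(x),\qquad M_t(w,x)\equiv M_t(x,x)\pmod\ell\quad(t\in[m]).$$

*Proof.* Let $\alpha_j=(1+a_j)/2$. Let $\Psi(z)$ be the vector over $\mathbb F_\ell$ with entries
$$\mathbf 1[\sigma(w(z))=\sigma_0]\prod_{j\in J}\alpha_j(w(z)),$$
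where $\sigma_0$ ranges over the labels and $J\subseteq[N]$ over the sets of size at most $m(\ell-1)$. By (9), Lemma D.1 gives a set $\mathcal W$. Choose $z^0\in\mathcal W$ and put $x=w(z^0)$. Define, in $\mathbb F_\ell$,
$$P(z)=\mathbf 1[\sigma(w(z))=\sigma(x)]\prod_{t=1}^m\Big(1-\big(M_t(w(z),x)-M_t(x,x)\big)^{\ell-1}\Big).$$
By Fermat's little theorem, $P(z)=1$ if the label and all residues agree with those at $z^0$, and $P(z)=0$ otherwise.

For fixed $x$, each $M_t$ is an affine function of the bits $\alpha_j$ with integer coefficients. Since $\alpha_j^2=\alpha_j$, the function $P(z)$ is a linear functional of $\Psi(z)$. The defining property of $\mathcal W$ now gives:

> If $z\in\mathcal W$ and $P(z)=1$, then for every $s$ there is an $s$-neighbor $z'\in\mathcal W$ with $P(z')=1$.

Start at $z=z^0$ and process $s=1,\dots,S$. Before step $s$, we maintain that $z\in\mathcal W$, that $P(z)=1$, that $z$ agrees with $z^0$ in coordinates $s,\dots,S$, and that
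$$0\le w(z)^\top x-\rho\le2\lambda_s.$$
This holds initially, because $w(z^0)^\top x=1$ and $2\lambda_1=\frac12$.

If the gap $w(z)^\top x-\rho$ is at most $\frac32\lambda_s=2\lambda_{s+1}$, do nothing. Otherwise move to an $s$-neighbor $z'\in\mathcal W$ with $P(z')=1$. This lowers the inner product by
$$\lambda_s\big(1-\langle z'_s,z^0_s\rangle\big)\in\big[\tfrac12\lambda_s,\tfrac32\lambda_s\big],$$
so the new gap lies in $[0,\frac32\lambda_s]$. After step $S$, the gap is at most $2\lambda_{S+1}=\frac12(3/4)^S$. $\square$

### D.2 Main Proof of Theorem 2.2

Put
$$A=2000,\qquad\Lambda=\log(m\nu),\qquad\tau=\frac p{Am^2\Lambda^2},\qquad B=1+\frac N{m\tau}=1+Am\nu\Lambda^2.$$
We may assume that $\nu$ exceeds a large absolute constant. Indeed, raising $\nu\ge2$ to that constant enlarges the class of layers and changes $\nu$ and $\Lambda$ by bounded factors. We may therefore assume
$$\Lambda\ge1,\qquad2B\le(m\nu)^2,\qquad h\le m\tau,$$
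where the last condition follows from the choice of $c$. We prove that $\mathcal E\ge(16B)^{-m}$.

**Case $\tau\le1$.** Fix $x=e_1$ and let $w=\rho e_1+\sqrt{1-\rho^2}\,e_2$, with $\rho$ uniform on $[0,1]$. For each seed, the number of possible outputs is at most
$$2^h\prod_t(1+|I_t|)\le2^m(1+N/m)^m\le(2B)^m.$$
So the error is at least $\frac14(2B)^{-m}$ with probability at least $\frac12$ over $\rho$. Averaging over the seed gives $\mathcal E\ge\frac18(2B)^{-m}\ge(16B)^{-m}$.

**Case $\tau>1$.** By Bertrand's postulate there is a prime $\ell\in(\tau,2\tau]$. Take
$$S=\lceil7m\Lambda\rceil\le8m\Lambda,\qquad d=\Big\lfloor\frac{p-1}S\Big\rfloor\ge250\,m\Lambda\tau-2\ge200\,m\Lambda\tau.$$
Since $eN/(2m\tau)\le2B\le e^{2\Lambda}$, we have
$$\log\sum_{i\le m(\ell-1)}\binom Ni\le2m\tau\log\frac{eN}{2m\tau}\le4m\Lambda\tau.$$
Also $h\le m\Lambda\tau$ and $\log(2S)\le S\le8m\Lambda\tau$. These three bounds sum to $13m\Lambda\tau<d/8$. By (8), condition (9) holds.

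Fix a seed, and let $\eta$ be the largest error on $\mathcal T\times\mathcal T$. Take $x$ from Lemma D.2. The weights supplied by that lemma all have the same label and the same residues. They therefore produce at most
$$\prod_t\Big(1+\frac{|I_t|}\ell\Big)\le\Big(1+\frac N{m\tau}\Big)^m=B^m$$
distinct outputs. It follows that $[\frac12,1]$ is covered by at most $B^m$ intervals of length $2\eta+\frac12(3/4)^S$.

Since $7\log(4/3)>2$, we have $(3/4)^S\le(m\nu)^{-2m}\le\frac12B^{-m}$. The covering then gives $\frac12\le2\eta B^m+\frac14$, that is, $\eta\ge\frac18B^{-m}$.

This holds for every seed, and $\mathcal T\times\mathcal T$ has at most $4^p$ elements. Summing the $2p$-th moments over these pairs gives
$$4^p\,\mathcal E^{2p}\ge\big(\tfrac18B^{-m}\big)^{2p}.$$
Hence $\mathcal E\ge\frac1{16}B^{-m}\ge(16B)^{-m}$. $\square$

## E Proof of Theorem 2.3

### E.1 Auxiliary Lemmas

Fix a seed. A *cell* is a product $A\times B$ of a level set of $\sigma$ and a level set of $\sigma'$. Call it *large* if $\mu(A),\mu(B)\ge2^{-p-1}$. The small level sets have total measure at most $\frac12$ on each side, so the large cells cover at least a quarter of $\mu\times\mu$.

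Fix a large cell and give $A$ and $B$ their conditional probability measures. All norms below refer to these measures. For a kernel $H$, set
$$\|H\|_{\rm op}=\sup_{\|f\|_2=\|g\|_2=1}\big|\mathbb E\,f(w)H(w,x)g(x)\big|.$$

Let $\alpha_j=(1+a_j)/2$ and $\beta_j=(1+b_j)/2$. Since $\mathbf 1[a_j=b_j]=1-\alpha_j-\beta_j+2\alpha_j\beta_j$, on the cell we can write
$$E(w,x):=p\big(w^\top x-\widehat K(w,x)\big)=p\,w^\top x-\sum_{j=1}^Nc_j\alpha_j(w)\beta_j(x)-\tilde\phi(w)-\tilde\psi(x).\tag{10}$$
Here $c_j=2p\gamma_t$ for $j\in I_t$, and $c_j=0$ for unused bits. The kernel $E$ has rank at most $N+p+2\le2N$. Define
$$\Delta(\theta)=\sum_{j=1}^N\|\theta c_j\|_{\mathbb T}.$$

**Lemma E.1.** *For $\theta\ge1$, $\ \|e^{2\pi i\theta E}\|_{\rm op}\le(256/\theta)^{p/6}e^{2\pi\Delta(\theta)}$.*

*Proof.* By the Funk–Hecke formula [6], the kernel $e^{i\zeta w^\top x}$ acts on spherical harmonics of degree $k$ in $L^2(\mu)$ with eigenvalue
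$$i^k\,\Gamma(p/2)\,(2/\zeta)^{p/2-1}J_{k+p/2-1}(\zeta).$$
Bessel functions of nonnegative order are bounded by $1$ on the positive axis [8], and $\Gamma(y)\le y^{y-1}$ for $y\ge1$. For $\zeta=2\pi\theta p$, the operator norm on the whole sphere is thus at most $(2\pi\theta)^{1-p/2}\le\theta^{-p/6}$. Restricting to the cell multiplies this bound by at most
$$(\mu(A)\mu(B))^{-1/2}\le2^{p+1}\le256^{p/6}.$$

In (10), the offsets contribute unimodular factors of one variable, which preserve the norm. Bit $j$ contributes the factor
$$1+\big(e^{-2\pi i\theta c_j}-1\big)\alpha_j(w)\beta_j(x).$$
Multiplying a kernel by $\alpha_j(w)\beta_j(x)$ does not increase its norm. So this factor increases the norm by at most $1+2\pi\|\theta c_j\|_{\mathbb T}$. Taking the product over $j$ proves the claim. $\square$

**Lemma E.2.** *Let $Z$ be a real square-integrable kernel of rank at most $r$ on a product of probability spaces.*

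1. *If $q\ge1$ is an integer and $\|Z\|_{2q}\le q/6$, then $\|e^{iZ}\|_{\rm op}\ge\frac13\binom{r+q-1}{q-1}^{-1/2}$.*
2. *In all cases, $\|e^{iZ}\|_{\rm op}\ge\exp(-\sqrt r\,\|Z\|_2)$.*

*Proof.* For part 1, let $P=\sum_{j<q}(iZ)^j/j!$. Taylor's formula gives
$$\|e^{iZ}-P\|_2\le\frac{\|Z\|_{2q}^q}{q!}\le(e/6)^q\le\frac12.$$
Thus $\|P\|_2\le\frac32$ and $|\mathbb E\,e^{iZ}\overline P|\ge\frac12$. Counting monomials of degree less than $q$ in $r$ variables shows that $P$ has rank at most $R=\binom{r+q-1}{q-1}$. Its singular values therefore sum to at most $\frac32\sqrt R$. Hence $\frac12\le\frac32\sqrt R\,\|e^{iZ}\|_{\rm op}$.

For part 2, let $s\le\sqrt r\|Z\|_2$ be the sum of the singular values of $Z$. The singular value decomposition gives $Z=\langle f(w),g(x)\rangle$, where $f,g$ take values in $\mathbb R^r$ and $\mathbb E|f|^2=\mathbb E|g|^2=s$. For multi-indices $\kappa$, set
$$F_\kappa=e^{-|f|^2/2}\frac{f^\kappa}{\sqrt{\kappa!}},\qquad G_\kappa=e^{-|g|^2/2}\frac{g^\kappa}{\sqrt{\kappa!}}.$$
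These are the usual Gaussian kernel features, and $\sum_\kappa F_\kappa^2=\sum_\kappa G_\kappa^2=1$ pointwise. Expanding $e^{-i\langle f,g\rangle}$ gives
$$e^{-(|f|^2+|g|^2)/2}=\sum_\kappa(-i)^{|\kappa|}F_\kappa\,e^{iZ}\,G_\kappa.$$
Take expectations. Jensen's inequality on the left and Cauchy–Schwarz on the right give
$$e^{-s}\le\|e^{iZ}\|_{\rm op}\sum_\kappa\|F_\kappa\|_2\|G_\kappa\|_2\le\|e^{iZ}\|_{\rm op}.\qquad\square$$

Let $\eta=\|E\|_{2p}/p$ and $\eta_2=\|E\|_2/p$ be the two errors of the layer on the cell.

**Lemma E.3.** *Let $\theta\ge1$ and $0<\lambda\le1$. If*
$$\theta>2304\,(9\nu/\lambda)^{3\lambda}\,e^{12\pi\Delta(\theta)/p},\tag{11}$$
*then $\eta>\lambda/(40\theta)$. In all cases,*
$$12\pi\theta\sqrt{2N}\,\eta_2\ge\log(\theta/256)-12\pi\Delta(\theta)/p.\tag{12}$$

*Proof.* Put $Z=2\pi\theta E$ and $r=2N$. Suppose that $\eta\le\lambda/(40\theta)$, and let $q=\lceil\lambda p\rceil\le p$. Then $\|Z\|_{2q}\le2\pi\lambda p/40\le q/6$, and
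$$\binom{r+q-1}{q-1}\le\binom{3N}{q-1}\le(9\nu/\lambda)^{\lambda p}.$$
Lemma E.1 and part 1 of Lemma E.2 give
$$\tfrac13(9\nu/\lambda)^{-\lambda p/2}\le(256/\theta)^{p/6}e^{2\pi\Delta(\theta)}.$$
Raise this to the power $6/p$ and use $3^{6/p}\le9$. The result contradicts (11).

Inequality (12) is trivial if $\eta_2=\infty$. Otherwise it follows from Lemma E.1 and part 2 of Lemma E.2 by taking logarithms. $\square$

### E.2 Main Proof of Theorem 2.3

By raising $N$ and decreasing $c$, we may assume that $\nu$ exceeds a large absolute constant. We first bound $\eta$ and $\eta_2$ on an arbitrary large cell. Set
$$\theta_*=2305\,e^7,\qquad c_*=\frac1{12\pi\theta_*}.$$

**All Gains Are Small.** Suppose that $|c_j|\le c_*/\nu$ for every $j$. Then $12\pi\Delta(\theta_*)/p\le1$. Take $\lambda=1/\log\nu$. For large $\nu$ we have $9\nu/\lambda\le\nu^2$, so $(9\nu/\lambda)^{3\lambda}\le e^6$. Thus (11) holds at $\theta=\theta_*$, and the right side of (12) is at least $1$. Lemma E.3 gives
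$$\eta\ge\frac c{\log\nu},\qquad\eta_2\ge\frac c{\sqrt N}.\tag{13}$$

**Some Gain Is Large.** Suppose that the common value $\bar c$ of $c_j$ on one block satisfies $|\bar c|>c_*/\nu$. Choose an integer multiple $\theta_0$ of $1/|\bar c|$ in the interval $[\nu,(1+1/c_*)\nu]$. Let $Q=\lceil160\,\nu/\log\nu\rceil$.

Apply Dirichlet's simultaneous approximation theorem to the other $m-1$ blocks. It gives an integer $1\le n\le Q^{m-1}$ with $\|n\theta_0c_j\|_{\mathbb T}\le1/Q$ for all $j$. On the chosen block this holds automatically, because $\theta_0\bar c$ is an integer. With $\theta=n\theta_0$,
$$\nu\le\theta\le\frac{C^m}{\Phi_m(\nu)},\qquad\frac{12\pi\Delta(\theta)}p\le\frac{12\pi\nu}Q\le\frac14\log\nu.$$
Take $\lambda=1/12$. The right side of (11) is then $O(\sqrt\nu)$, which is less than $\theta$ for large $\nu$. The right side of (12) is at least $\frac12\log\nu$. Lemma E.3 gives
$$\eta\ge c^m\Phi_m(\nu),\qquad\eta_2\ge c^m\,\frac{\Phi_m(\nu)\log\nu}{\sqrt N}.\tag{14}$$

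**Combining the Cells.** Since $\Phi_m(\nu)\le1/\nu$, the bounds (13) also imply (14). So (14) holds on every large cell, for every seed. The large cells have total measure at least $\frac14$. Averaging over cells and seeds therefore loses a factor of at most $2$ in either norm. The bound on $\eta_2$ gives (5). The bound on $\eta$ gives (4), because the supremum over pairs is at least the average. $\square$

## F Limitations

The results concern one layer with non-adaptive popcounts: the codes do not depend on counts computed earlier. We count XNORs and popcounts, but not the cost of encoding. This makes the lower bounds stronger, but the encoder in Theorem 2.1 solves a convex program for each vector.

That theorem also requires $\nu\ge216m^2\log\nu$, far above the expansion ratios used in [2], and we report no experiments. The constants in the linear law match only for fixed $m$.

The sharp bounds concern worst-case error and the $2p$-th moment. Mean-square error is bounded below only for linear read-outs, with the gap described in Section 4. Finally, a trained network may tolerate or exploit inaccurate inner products, so these bounds do not directly limit task accuracy.
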